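# In-degree distributions and global convergence in heterogeneous inhibitory networks of theta neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degree-based mean field model of an inhibitory network of theta neurons with neutral assortativity. Suppose that the density of excitabilities is completely monotone on the positive axis, for example exponential. We show that the firing rate is then, up to a transient, an explicit Brownian average which decreases with the past inhibition. Let $\hat p$ be the Laplace transform of the in-degree distribution. The synaptic drive converges for every such density, coupling strength, synaptic kernel and nondegenerate initial state if and only if $u\hat p(u)$ is nondecreasing. For gamma distributed in-degrees this means a coefficient of variation of at least one. Necessity is proved using delayed synapses. For exponential excitabilities and uniform in-degrees we find the exact critical width at each coupling strength. For Lorentzian or Gaussian excitabilities we prove global convergence under a stronger breadth condition, which is not claimed to be sharp. The convergence results pass to configuration model networks of diverging mean degree, under a uniform integrability condition, when the size tends to infinity before time does.

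## I. Introduction

Inhibition can make a network of neurons oscillate, and variability in the number of inputs per neuron works against this. Roxin [1] saw a rhythm disappear when he widened the in-degree distribution of an integrate-and-fire network, and explained the effect with a heuristic rate model containing a delay. Laing [2] derived degree-based equations for theta neurons and traced the effect numerically to a Hopf bifurcation.

These studies do not say which distributions are broad enough. They also leave open whether broadening removes every rhythm, since a stable steady state can coexist with large oscillations, and stronger inhibition or a different synapse might restore them. Laing raised two further issues: Lorentzian heterogeneity may be atypical, and his reduction does not allow for noise.

The established exact reductions of theta networks use Lorentzian heterogeneity [3,4] or other rational densities [5,6]. Oscillations in the resulting equations have been studied by bifurcation analysis and simulation [2,6,7]. Global relaxation has recently been proved for inhibitory populations of stochastic neurons, in the time-elapsed model without delay [8] and in noisy integrate-and-fire networks [9]. For such models, the dynamics at long delays have been related to a one-dimensional map [8,10]. We know of no global result at arbitrary coupling strength that describes the effect of the degree distribution on deterministic theta neurons.

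Here we obtain one. The spike count of a theta neuron is the eigenvalue counting function of a Schrödinger operator whose potential is the inhibition. Its average over exponentially distributed excitabilities is therefore a heat trace. The Feynman–Kac formula then shows that more inhibition at any past time lowers the present population rate, although this is false for a single neuron. The in-degree distribution enters only through its Laplace transform. For mixtures of exponential distributions of excitability this gives a necessary and sufficient condition for convergence with all couplings and all synapses (Theorem 4).

The tools are classical. The link between Riccati dynamics and eigenvalue counting is familiar from disordered systems [11]. Comparison of delayed feedback with an interval map is standard [12], as is the use of the Schwarzian derivative [13]. Lemma 2 is close in spirit to the attraction results of [3] and to the value distribution theory of [14].

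In Sec. II we derive the rate equation and the criterion. There we also obtain an exact finite-dimensional reduction for excitatory networks of identical excitable neurons with shifted power-law in-degrees. Section III treats finite networks, and Sec. IV treats Lorentzian and Gaussian excitabilities. Section V is a summary. Appendix A proves that oscillations persist, for a suitable delayed synapse, when the criterion fails.

## II. Synaptic coupling

### A. Model and Theory

The network is

$$\frac{d\theta_i}{dt}=1-\cos\theta_i+(1+\cos\theta_i)(\eta_i+I_i),\qquad I_i=\frac{K}{\langle k\rangle}\sum_{j=1}^N A_{ij}u_j,\qquad u_j(t)=\sum_m\kappa(t-T_j^m). \tag{1}$$

Here $A_{ij}$ counts connections from $j$ to $i$, $\langle k\rangle$ is the mean degree, and the $T_j^m>0$ are the times at which $\theta_j$ passes $\pi$. A *kernel* $\kappa$ is a right-continuous probability density of bounded variation which vanishes for $t<0$. An example is

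$$\kappa_{\tau,D}(t)=\tau^{-1}e^{-(t-D)/\tau}\mathbf 1_{t\ge D}.$$

The synapse of [2] is $\kappa_{\tau,0}$.

In the mean field model, a neuron of relative in-degree $x=k_{in}/\langle k\rangle$ receives the input $Kxs(t)$. The *initial state* is the law $\mu$ of $(\theta(0),\eta,x)\in[-\pi,\pi)\times\mathbb R\times[0,\infty)$, and $\mathbb E$ denotes the average over $\mu$. Let $\mathcal N(t)$ be the expected number of spikes in $(0,t]$. A *solution* is a locally bounded function $s\ge0$ satisfying

$$s(t)=s_0(t)+\int_{(0,t]}\kappa(t-u)\,d\mathcal N(u). \tag{2}$$

The given function $s_0\ge0$ represents earlier spikes. It is bounded and tends to zero. We derive (2) from (1) in Sec. III.

Except in Sec. II B 2, we assume the following.

- The coupling is inhibitory: $K=-J<0$.
- The variables $x$ and $\eta$ are independent, and $x$ has law $p$.
- The excitability $\eta$ has a density $g$, and $0<\mathbb E\sqrt{\eta_+}<\infty$.

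We call $\mu$ *admissible* if the conditional law of $\eta$ given $(\theta(0),x)$ has a density. This holds when the initial phases are chosen without reference to $\eta$, even if they are all equal. It also holds when the phase has a conditional density given $(\eta,x)$.

Define

$$\hat p(u)=\mathbb E e^{-ux},\qquad f(s)=\frac1\pi\,\mathbb E\sqrt{(\eta-Jxs)_+}\,.$$

The steady response $f$ is continuous and nonincreasing, so it has a unique fixed point $s_*>0$.

**Counting spikes.** Consider a neuron receiving inhibition $q(t)\ge0$. The substitution $\tan(\theta/2)=-y'/y$ gives

$$-y''+q(t)y=\eta y, \tag{3}$$

and spikes are the zeros of $y$. Let $n(t;\eta)$ be their number in $(0,t]$. Let $\lambda_l(t)$ be the eigenvalues of (3) on $[0,t]$, with the boundary condition at $0$ fixed by $\theta(0)$ and with $y(t)=0$. Sturm's oscillation theorem [15] states that

$$n(t;\eta)=\#\{l:\lambda_l(t)\le\eta\}. \tag{4}$$

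By Sturm's comparison theorem, if $v_1\le q\le v_2$ on $(t,t+\ell]$ then

$$\frac{\ell}{\pi}\sqrt{(\eta-v_2)_+}-1\le n(t+\ell;\eta)-n(t;\eta)\le\frac{\ell}{\pi}\sqrt{(\eta-v_1)_+}+1. \tag{5}$$

In particular, each filtered spike train is at most $C_\kappa(1+\sqrt{\eta_+})$, so solutions of (2) are uniformly bounded.

The count, viewed in $L^1(0,T)$, depends continuously on $\theta(0)$, $\eta$ and $q\in L^1(0,T)$. Indeed, the lifted phase does so uniformly, and there are finitely many spike times. The last term of (2) has locally bounded variation, uniformly in $s$. The Schauder–Tychonoff theorem therefore gives a solution.

We will not need uniqueness. The symbols $\overline{\lim}$ and $\underline{\lim}$ denote the extreme limits along all sequences of times tending to infinity and of solutions with the given data. Put $\bar s=\overline{\lim}\,s$ and $\underline s=\underline{\lim}\,s$.

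**The rate equation.** We say that $g$ is *completely monotone* if

$$g(\eta)=\int_0^\infty\beta e^{-\beta\eta}\,\nu(d\beta)\qquad(\eta>0) \tag{6}$$

for a positive measure $\nu$. No condition is placed on $\eta\le0$. Examples are the exponential density, Laplace densities centred at or below zero, and densities proportional to $(1+\eta)^{-c}$ on $\eta>0$ with $c>3/2$. In this case

$$f(s)=\int\frac{\nu(d\beta)}{\sqrt{4\pi\beta}}\,\hat p(\beta Js). \tag{7}$$

Let $b_v$, $0\le v\le1$, be a standard Brownian bridge, with expectation $\mathbf E$, and put $e_v=\max b-b_v\ge0$.

**Theorem 1.** *Let $g$ be completely monotone, let $s\ge0$ be locally bounded, and let all neurons start at $\theta=-\pi$. Then $\mathcal N(t)=\int_0^t r(u)\,du$, where*

$$r(t)=\int\frac{\nu(d\beta)}{\sqrt{4\pi\beta}}\;\mathbf E\left[\hat p\left(\beta J\int_0^1 s\big(t-\sqrt{2\beta}\,e_v\big)\,dv\right)\mathbf 1_{\sqrt{2\beta}\max e<t}\right]. \tag{8}$$

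*Proof.* Fix $x$ and let $q=Jxs$. The eigenvalues in (4) are those of the Dirichlet operator $H_t=-d^2/du^2+q$ on $(0,t)$. They are positive, so neurons with $\eta\le0$ never fire, and

$$\int_0^\infty\beta e^{-\beta\eta}\,n(t;\eta)\,d\eta=\sum_l e^{-\beta\lambda_l(t)}=\operatorname{Tr}e^{-\beta H_t}.$$

The Feynman–Kac formula for the Dirichlet heat kernel [16] gives

$$\operatorname{Tr}e^{-\beta H_t}=\frac1{\sqrt{4\pi\beta}}\,\mathbf E\int_{\mathbb R}\exp\left(-\beta\int_0^1q\big(u+\sqrt{2\beta}\,b_v\big)dv\right)\mathbf 1_{u+\sqrt{2\beta}\,b\,\subset\,(0,t)}\,du .$$

For each path, substitute $t'=u+\sqrt{2\beta}\max b$. The path becomes $t'-\sqrt{2\beta}\,e$, and the constraint becomes $\sqrt{2\beta}\max e<t'<t$. Thus $t$ appears only as the upper limit of integration. Integrating over $x$ and $\beta$ proves (8). ∎

Other admissible initial states change only a transient. This does not require (6).

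**Lemma 2.** *Let $\mu$ be admissible. For a solution $s$, let $\mathcal N_1$ be the count of a population which receives the same inputs but starts at $\theta=-\pi$. Then*

$$\overline{\lim}\,\Big|s(t)-\int_{(0,t]}\kappa(t-u)\,d\mathcal N_1(u)\Big|=0 .$$

*Proof.* Fix $q\ge0$ and $\theta(0)\ne-\pi$. Let $y_1$ and $y_2$ solve (3) with initial values $(y,y')=(0,1)$ and $(1,-\tan(\theta(0)/2))$. Their zeros interlace, so their counts satisfy $\xi_t:=n_2-n_1\in\{0,1\}$.

Now replace $\eta$ in (3) by $z=\eta_0+i\Delta$ with $\Delta>0$, and put

$$m_j=-y_j'/y_j,\qquad \rho_j=\operatorname{Im}m_j,\qquad Y_j(t)=\Delta\int_0^t|y_j|^2 .$$

Differentiating $\operatorname{Im}(y_j'\bar y_j)$ gives $\rho_j|y_j|^2=Y_j$.

Let $L_z(\eta)=\Delta/(\pi|\eta-z|^2)$ be the Lorentzian. The rate formula of [4] reads

$$\int L_z(\eta)\,n_j(t;\eta)\,d\eta=\frac1\pi\int_0^t\rho_j . \tag{9}$$

To check it, note that $y_j(t)$ is entire of order at most $1/2$ in $z$, with simple zeros $\lambda_l$, and is positive for $z<\lambda_1$. Hadamard's factorization gives, modulo $2\pi$,

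$$\int_0^t\rho_j=-\arg y_j(t)=-\sum_l\arg(\lambda_l-z)=\pi\sum_l\int_{\lambda_l}^\infty L_z .$$

Both sides of (9) are continuous in $t$ and vanish at zero, so (9) follows from (4).

On $\eta>0$ we have

$$L_z(\eta)\le\frac{2B}{\pi(1+\eta)^2},\qquad B=B(z)=\frac\Delta2\Big(1+\frac{1+|z|}{\Delta}\Big)^2. \tag{10}$$

The density $(1+\eta)^{-2}$ has the form (6) with $\nu(d\beta)=e^{-\beta}d\beta$. By Theorem 1 its rate is at most $1/2$. Increments of $n_1$ are nonnegative, so (9) and (10) give $\rho_1\le B$, whatever $q$ is. Consequently $Y_1'\ge(\Delta/B)Y_1$.

Also $|y_j|''=(q-\eta_0+\rho_j^2)|y_j|\ge-|z||y_j|$. Comparison with $u''=-|z|u$ shows that $Y_1(1)$ and $Y_2(1)$ have positive lower bounds independent of $q$. Hence $\Gamma:=1/(Y_1Y_2)$ decays exponentially for $t\ge1$, uniformly in $q$. The Wronskian has modulus one, so

$$(\rho_1-\rho_2)^2\le|m_1-m_2|^2=|y_1y_2|^{-2}=\Gamma\rho_1\rho_2 .$$

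This implies $\rho_2\le(2+\Gamma)B$. Thus $|\rho_1-\rho_2|$ also decays exponentially, uniformly in $q$.

By (9), for $h=L_z$,

$$\int h(\eta)(\xi_{t'}-\xi_t)\,d\eta\to0\quad\text{as }t,t'\to\infty,\text{ uniformly in }q.$$

The Lorentzians span a dense subspace of $L^1(\mathbb R)$, because a bounded function with zero Poisson integral vanishes. Since $|\xi_{t'}-\xi_t|\le1$, the limit holds for every $h\in L^1$.

Take $h$ to be the conditional density of $\eta$ and use dominated convergence in $(\theta(0),x)$. The difference $\mathcal D=\mathcal N-\mathcal N_1\in[0,1]$ then satisfies $\mathcal D(t')-\mathcal D(t)\to0$, uniformly over solutions. Extend $\mathcal D$ by zero to negative times. The finite signed measure $d\kappa$ has total mass zero, so

$$\int\kappa(t-u)\,d\mathcal D(u)=\int[\mathcal D(t-u)-\mathcal D(t)]\,d\kappa(u)\to0 .$$

Together with $s_0\to0$, this proves the lemma. ∎

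In particular, if $\mathcal N_1$ has a uniformly bounded rate $r$, then

$$\underline{\lim}\,r\le\underline s\le\bar s\le\overline{\lim}\,r. \tag{11}$$

### B. Results

#### 1. Inhibitory coupling

For given $p$, $g$ and $J$, we say that the model *converges globally* if $\underline s=\bar s=s_*$ for every kernel, every $s_0$ and every admissible initial state. A solution *oscillates* if, for some $\delta>0$, both $s>s_*+\delta$ and $s<s_*-\delta$ occur at arbitrarily late times.

**Proposition 3.**

*(a) If $g$ is completely monotone and $s_*$ is the only fixed point of $f\circ f$, then the model converges globally.*

*(b) If $f$ is $C^1$ near $s_*$ and $f'(s_*)<-1$, then there are $\tau,D>0$ such that, for $\kappa=\kappa_{\tau,D}$ and $s_0=0$, every solution oscillates, whatever the initial phases.*

*Proof.* The measure $(4\pi\beta)^{-1/2}\nu(d\beta)$ has finite mass $f(0)$. For fixed $T$, the paths in (8) which reach back before time $T$ therefore have vanishing total weight as $t\to\infty$. Since $\hat p$ is continuous and nonincreasing, (7), (8) and (11) give

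$$f(\bar s)\le\underline s\le\bar s\le f(\underline s).$$

Put $\Phi=f\circ f$. Then $\bar s\le\Phi(\bar s)$ and $\underline s\ge\Phi(\underline s)$. The map $\Phi$ is continuous, bounded and nondecreasing. Its iterates from $\bar s$ therefore increase to a fixed point, and those from $\underline s$ decrease to one. Hence $\bar s\le s_*\le\underline s$, which proves (a). Part (b) is proved in Appendix A. ∎

The relevant measure of narrowness of the in-degree distribution is

$$\alpha(p)=\sup_{u>0}\frac{-u\hat p'(u)}{\hat p(u)} .$$

Thus $\alpha(p)\le a$ exactly when $u^a\hat p(u)$ is nondecreasing.

**Theorem 4.** *The model converges globally for every completely monotone $g$ and every $J>0$ if and only if $\alpha(p)\le1$.*

*If $\alpha(p)>1$ and $g(\eta)=e^{-\eta}\mathbf 1_{\eta>0}$, then there are $J,\tau,D>0$ for which every solution with $\kappa=\kappa_{\tau,D}$ and $s_0=0$ oscillates.*

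*Proof.* Suppose $\alpha(p)\le1$. The function $u\hat p(u)$ is nondecreasing, analytic on $u>0$ and nonconstant, so it is strictly increasing. By (7), so is $sf(s)$. If $f(s_1)=s_2$ and $f(s_2)=s_1$, then $s_1f(s_1)=s_2f(s_2)$, and hence $s_1=s_2$. Proposition 3(a) applies.

For the exponential density, $f(s)=\hat p(Js)/\sqrt{4\pi}$. Writing $u=Js_*$, we have

$$J=\frac{\sqrt{4\pi}\,u}{\hat p(u)},\qquad -f'(s_*)=\frac{-u\hat p'(u)}{\hat p(u)} . \tag{12}$$

Every $u>0$ occurs for exactly one $J$. If $\alpha(p)>1$, Proposition 3(b) therefore applies for some $J$. ∎

The condition is easy to test.

- A gamma distribution of shape $a$ and mean one has $\hat p(u)=(1+u/a)^{-a}$, so $\alpha(p)=a$. The criterion says that the coefficient of variation $a^{-1/2}$ is at least one.
- If $p$ has a density and $x^{1-a}p(x)$ is nonincreasing on $(0,\infty)$, the substitution $v=ux$ shows that $\alpha(p)\le a$. Every nonincreasing density therefore meets the criterion.
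- Multiplying $x$ by an independent positive variable $Y$ replaces $\hat p(u)$ by $\mathbb E\hat p(uY)$. Broadening in this sense cannot increase $\alpha$.

If $x$ is bounded away from zero then $\alpha(p)=\infty$, and the outcome can depend on $J$. For exponential excitabilities we can determine it for the uniform and beta distributions used in [2], which are log-concave.

**Theorem 5.** *Let $g(\eta)=e^{-\eta}\mathbf 1_{\eta>0}$ and let $p$ have a log-concave density. For each $J$, the model converges globally if and only if $|f'(s_*)|\le1$.*

*If $p$ is uniform on $[1-\sigma,1+\sigma]$ with $0<\sigma<1$, this condition is*

$$J\le J_c(\sigma)=2\sqrt{\pi(1-\sigma^2)}\;u_\sigma^2\,e^{u_\sigma},\qquad u_\sigma=\frac{\operatorname{artanh}\sigma}{\sigma}. \tag{13}$$

*The function $J_c$ increases strictly from $2e\sqrt\pi$ to infinity.*

*Proof.* Necessity is Proposition 3(b). For sufficiency, let $M_j=\int x^je^{-ux}p(x)\,dx$. For a log-concave density on $[0,\infty)$, the moments divided by $j!$ form a log-concave sequence [17]. Applying this to $e^{-ux}p(x)$ gives $M_1M_3\le\frac32M_2^2$.

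Thus the Schwarzian derivative $Sf=f'''/f'-\frac32(f''/f')^2$ is nonpositive. By the composition rule, so is that of $\Phi=f\circ f$. Equivalently, $(\Phi')^{-1/2}$ is convex.

Suppose $f$ has a two-cycle $s_1<s_*<s_2$. The mean value theorem gives a point on each side of $s_*$ at which $\Phi'=1$. Since $\Phi'(s_*)\le1$, convexity forces $\Phi'=1$ between these points. By analyticity $\Phi'=1$ on $(0,\infty)$, which is impossible because $\Phi$ is bounded. Proposition 3(a) now applies.

For the uniform distribution,

$$\hat p(u)=e^{-u}\frac{\sinh\sigma u}{\sigma u},\qquad \frac{-u\hat p'(u)}{\hat p(u)}=1+u-\sigma u\coth\sigma u .$$

The last expression is at most one exactly when $u\le u_\sigma$. Substitution in (12) gives (13).

Write $u=u_\sigma>1$. From $\sigma u<\sinh\sigma u$ we get $u^2<(1-\sigma^2)^{-1}$. Hence $\sigma u'=(1-\sigma^2)^{-1}-u>u^2-u$, and

$$\sigma(\log J_c)'=2\sigma u'/u-(u-1)>0 .$$

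Finally, $u\to1$ as $\sigma\to0$, and $J_c\ge2\sqrt\pi\,u^2\to\infty$ as $\sigma\to1$. ∎

In this setting, then, every coupling strength has a critical width below the maximal one. Beyond that width no synapse can sustain a rhythm.

*Noise.* The sufficiency in Theorem 4 survives inhibitory noise. Give each neuron an additional input $-\zeta(t)$, where $\zeta\ge0$ is stationary, locally bounded and independent of everything else. The expectation in (8) acquires the factor

$$\mathbb E_\zeta\exp\Big(-\beta\int_0^1\zeta\big(-\sqrt{2\beta}\,e_v\big)dv\Big)\in(0,1],$$

which depends on neither $t$ nor $s$. The estimates in Lemma 2 are uniform in $q$. The proof therefore applies unchanged, with $\nu$ in (7) multiplied by the mean of this factor and $s_*$ redefined accordingly.

#### 2. Excitatory coupling

The in-degree can itself serve as the spectral parameter. Let $K>0$, and take identical excitable neurons with $\eta=-1$, all initially at rest. For an integer $n\ge2$, let

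$$\mathbb P(x>v)=(1+v/a)^{-n},\qquad a=n-1 .$$

This distribution has mean one, and its density decays like $x^{-(n+1)}$.

**Theorem 6.** *In this setting, let $\kappa=\kappa_{\tau,0}$ and $s_0(t)=s(0)e^{-t/\tau}$ with $s(0)>0$. The solution of (2) is given by the $n+2$ real equations*

$$\begin{aligned}
V_0'&=V_0^2-1-Kas, & V_1'&=2V_0V_1+Ks,\\
V_l'&=\sum_{j=0}^lV_jV_{l-j}\quad(2\le l\le n), & \tau s'&=na^nV_n-s,
\end{aligned}$$

*with $V_0(0)=-1$ and $V_l(0)=0$ for $l\ge1$.*

*Proof.* Spikes are zeros of the solution of $-y''+y=xKs(t)y$ with $y(0)=y'(0)=1$. Since $s>0$, the zeros $x_l(t)$ of $x\mapsto y(t;x)$ are the eigenvalues of a regular Sturm–Liouville problem, and they are positive. The oscillation theorem gives

$$\mathcal N(t)=\sum_l\mathbb P(x\ge x_l)=a^n\sum_l(x_l+a)^{-n}.$$

Hadamard's factorization gives

$$y(t;-a+w)=y(t;-a)\prod_l\Big(1-\frac{w}{x_l+a}\Big).$$

Thus $\mathcal N$ is $na^n$ times the coefficient of $w^n$ in $-\log y(t;-a+w)$. Writing $V=-y'/y=\sum_lV_lw^l$, we obtain $\mathcal N'=na^nV_n$. The remaining equations follow by expanding $V'=V^2-1+K(w-a)s$. ∎

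A similar hierarchy arises from the complex poles of a $q$-Gaussian density [5]. Here the pole is real and the degrees are the only source of heterogeneity. Four equations suffice for degree exponent three.

## III. Finite networks

### A. Model and Theory

We return to $K<0$. For each $N$, prescribe degrees, excitabilities and initial phases, with equal sums of in- and out-degrees. Form $A$ by matching outgoing and incoming stubs uniformly at random, keeping loops and multiple connections. Put

$$x_i=\frac{k_i^{in}}{\langle k\rangle},\qquad\omega_i=\frac{k_i^{out}}{\langle k\rangle},\qquad \mu_N=\frac1N\sum_i\omega_i\,\delta_{(\theta_i(0),\eta_i,x_i)},\qquad s_N=\frac1N\sum_i\omega_iu_i .$$

Assume that $\langle k\rangle\to\infty$ and that $\mu_N$ converges weakly to an initial state $\mu$ as in Sec. II A. Assume also that

$$\lim_{U\to\infty}\limsup_{N\to\infty}\frac1N\sum_i\omega_i\big(1+\sqrt{(\eta_i)_+}\big)\mathbf 1_{\omega_i+(\eta_i)_+>U}=0. \tag{14}$$

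Thus $p$ is the in-degree distribution weighted by out-degree. If out-degree is asymptotically independent of the other variables, its distribution drops out of $\mu$, as found in [1,2].

### B. Results

**Theorem 7.** *Under these assumptions, almost surely $(s_N)$ is relatively compact in $L^1_{\rm loc}[0,\infty)$, and every limit point solves (2) with $s_0=0$. If $\mu$ is admissible and the mean field model converges globally, then almost surely*

$$\lim_{T\to\infty}\limsup_{N\to\infty}\int_T^{T+1}|s_N(t)-s_*|\,dt=0 .$$

*Proof.* The matrix $Z_{ij}=A_{ij}/\langle k\rangle-x_i\omega_j/N$ has mean zero. Let

$$\Xi_N=\frac1N\max_{a,b\in\{\pm1\}^N}|a^{\mathsf T}Zb| .$$

Exchanging two partners in the matching changes $a^{\mathsf T}Ab$ by at most $4$. The Azuma–Hoeffding inequality for random permutations [18] and a union bound give

$$\mathbb P(\Xi_N>\epsilon)\le2\cdot4^N\exp\big(-\epsilon^2N\langle k\rangle/32\big).$$

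Hence $\Xi_N\to0$ almost surely.

By (5), $u_j\le C_\kappa(1+\sqrt{(\eta_j)_+})$. Also $\sum_i|Z_{ij}|\le2\omega_j$. Separating the neurons with $\eta_j>U$, we find, for all $t$,

$$\frac1{JN}\sum_i|I_i-Kx_is_N|\le C_\kappa(1+\sqrt U)\,\Xi_N+\frac{2C_\kappa}N\sum_{\eta_j>U}\omega_j(1+\sqrt{\eta_j}).$$

By (14) the left side tends to zero uniformly in $t$. The weights $\omega_i$ are uniformly integrable, so $\|I_i-Kx_is_N\|_{L^1(0,T)}\to0$ in probability when $i$ is drawn with weight $\omega_i/N$.

By (5) and (14), the $s_N$ are uniformly bounded and have uniformly bounded variation on $[0,T]$. This gives compactness. Take a subsequence with $s_N\to s$.

We use tightness of $\mu_N$ and the continuity of the spike count noted in Sec. II A. They show that the weighted network count differs by $o(1)$ in $L^1(0,T)$ from the count obtained with inputs $Kx_is$. Here (5) and (14) supply uniform integrability. For the same reasons, the latter count converges to $\mathcal N$ as $\mu_N\to\mu$. Convolution with $d\kappa$ is continuous on $L^1(0,T)$, so $s$ solves (2).

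The last assertion follows because $\underline s=\bar s=s_*$ means convergence uniformly over all solutions. ∎

## IV. Lorentzian or Gaussian distribution of $\eta_i$

These densities are not completely monotone. Theorem 1 nevertheless provides a comparison which gives a global result for them.

**Theorem 8.** *Let $g$ be a Lorentzian, or a Schwartz density such as a Gaussian, with positive mass on $\eta>0$. There is $\alpha_0(g)>0$ such that, if $\alpha(p)\le\alpha_0(g)$, the model converges globally for every $J>0$.*

This includes the reduced synaptic equations of [2] for any $\eta_0$, $\Delta>0$, $K<0$ and $\tau>0$. Their initial data correspond to phases independent of $\eta$, which are admissible. Gamma distributions with a sufficiently large coefficient of variation satisfy the hypothesis.

Put

$$\varphi(v)=\frac1\pi\int g(\eta)\sqrt{(\eta-v)_+}\,d\eta,\qquad\psi(v)=(1+v)^{-1/2}.$$

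Let $r_x(t)$ be the rate of neurons of degree $x$ which start at $-\pi$ and receive the inhibition $q=Jxs$.

**Lemma 9.** *For $g$ as in Theorem 8 there is $C=C(g)$ such that $r_x\le C$. Moreover, whenever $0\le v_1\le Jx\underline s$ and $v_2\ge Jx\bar s$,*

$$\overline{\lim}\,r_x\le C\psi(v_1),\qquad\overline{\lim}\,|r_x-\varphi(v_1)|\le C(v_2-v_1)\psi(v_1)^3. \tag{15}$$

*Proof.* First let $g=L_z$. In the notation of Lemma 2, write $y=y_1$ and $m_1=V+i\rho$, so that $r_x=\rho/\pi$. Set

$$m_*=V_*+i\rho_*=i\sqrt{z-v_1}.$$

Then $\rho_*=\pi\varphi(v_1)$ and $V_*=-\Delta/(2\rho_*)$.

The steady rate of the density $(1+\eta)^{-2}$ under inhibition $v$ is $\psi(v)/2$. Comparison using (10) and Theorem 1 gives

$$\rho\le B,\qquad\overline{\lim}\,\rho\le B\psi(v_1),\qquad\rho_*\le B\psi(v_1).$$

The function $W=(m_1-m_*)y$ satisfies $W'=m_*W-(q-v_1)y$ and $W(0)=-1$. By the Cauchy–Schwarz inequality and $\rho|y|^2=Y_1$,

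$$|m_1(t)-m_*|\le e^{V_*t}\sqrt{\frac{\rho}{Y_1}}+\sqrt{\frac\rho\Delta}\left(\int_0^te^{2V_*(t-u)}|q(u)-v_1|^2du\right)^{1/2}.$$

Since $q$ is bounded, it follows that $\overline{\lim}\,|m_1-m_*|\le B\psi(v_1)(v_2-v_1)/\Delta$. Next,

$$(\rho-\rho_*)'=2V_*(\rho-\rho_*)+2\rho(V-V_*),$$

and therefore

$$\overline{\lim}\,|\rho-\rho_*|\le2B^3\Delta^{-2}(v_2-v_1)\psi(v_1)^3 .$$

This proves the lemma for Lorentzians.

For Schwartz $g$ we use a harmonic version of the standard almost analytic extension. Let $\chi$ be smooth, compactly supported and equal to one near zero. Put

$$U(\eta_0,\Delta)=\chi(\Delta)\sum_{j=0}^2(-1)^jg^{(2j)}(\eta_0)\frac{\Delta^{2j+1}}{(2j+1)!},\qquad h=-\nabla^2U .$$

Taking the Fourier transform in $\eta_0$ and integrating twice by parts in $\Delta$ gives

$$g=\iint_{\Delta>0}h\,L_z\,d\eta_0\,d\Delta .$$

The function $h$ is $O(\Delta^5)$, decays rapidly in $\eta_0$, and vanishes for large $\Delta$. Hence $|h|(B+B^3\Delta^{-2})$ is integrable. Rates are linear in $g$, so we may integrate the Lorentzian estimates against $|h|$, using Fatou's lemma for the upper limits. ∎

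*Proof of Theorem 8.* Write $\alpha=\alpha(p)$ and assume $\alpha\le1/2$. Put

$$\Psi(s)=\mathbb E\psi(Jxs)=\int_0^\infty\frac{e^{-\beta}}{\sqrt{\pi\beta}}\,\hat p(\beta Js)\,d\beta .$$

Then $s^\alpha\Psi(s)$ is nondecreasing. Equivalently,

$$\mathbb E\big[v\psi(v)^3\big]\le2\alpha\Psi(s),\qquad v=Jxs. \tag{16}$$

We apply (11) to $r=\mathbb Er_x$. The first bound in (15) gives $\bar s\le C\Psi(\underline s)$.

For a lower bound, let $v_0=\varphi(0)/(2C)$. The second bound in (15), with $v_1=0$ and $v_2=v_0$, gives

$$\underline s\ge\tfrac12\varphi(0)\,\mathbb P(Jx\bar s\le v_0).$$

For $v>v_0$ we have $\psi(v)\le(1+1/v_0)\,v\psi(v)^3$. By (16),

$$\Psi(\bar s)\le\mathbb P(Jx\bar s\le v_0)+2\alpha(1+1/v_0)\Psi(\bar s).$$

If $4\alpha(1+1/v_0)\le1$, we conclude that $\underline s\ge\varphi(0)\Psi(\bar s)/4>0$.

With $C_1=4C/\varphi(0)$, the two bounds give

$$\bar s/\underline s\le C_1\Psi(\underline s)/\Psi(\bar s)\le C_1(\bar s/\underline s)^{1/2}.$$

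It follows that $\Psi(\underline s)\le C_1\Psi(\bar s)\le4C_1\underline s/\varphi(0)$.

Finally, use (15) with $v_1=Jx\underline s$ and $v_2=Jx\bar s$, followed by (16):

$$\overline{\lim}\,|r-f(\underline s)|\le2C\alpha\,\frac{\Psi(\underline s)}{\underline s}\,(\bar s-\underline s)\le2C_1^2\alpha\,(\bar s-\underline s).$$

By (11), $\bar s-\underline s\le4C_1^2\alpha(\bar s-\underline s)$. If $4C_1^2\alpha<1$ then $\bar s=\underline s$, and the last display identifies this value as $s_*$. All three restrictions on $\alpha$ depend only on $g$. ∎

## V. Summary

For completely monotone excitability densities, the firing rate of an inhibitory population of theta neurons is, up to a transient, an explicit decreasing functional of its past inhibition. Within this class, the in-degree distributions which exclude collective oscillations for all couplings, kernels and admissible initial states are exactly those with $\alpha(p)\le1$. For exponential excitabilities and uniform in-degrees, (13) gives the exact boundary at each coupling strength. Sufficiently small $\alpha(p)$ also gives global convergence in the Lorentzian model of [2] and in its Gaussian counterpart.

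Some questions remain open. Our necessity results use a delay, so for undelayed synapses we have proved only sufficiency. The constant $\alpha_0(g)$ comes from crude estimates and may be very small for narrow $g$, so Theorem 8 does not locate the Hopf curves computed in [2]. The finite network result is not uniform in time, and gap junctions are not treated.

## Appendix A: Persistent oscillations

We prove Proposition 3(b). Put $F(w)=f(s_*+w)-s_*$. Choose $G>1$ and $0<\delta<s_*$ so that $F'\le-G$ on $[-\delta,\delta]$.

**Slow synapses.** Let $\kappa=\kappa_{\tau,D}$ with $\tau\ge1$, and let $s_0=0$. Then $\tau\,ds=-s\,dt+d\mathcal N(t-D)$. By (5), $s$ is bounded independently of $\tau$, and it varies by $O(\tau^{-1/2})$ on intervals of length $\sqrt\tau$.

By (5) and the uniform continuity of $f$, the measures $d\mathcal N$ and $f(s)\,dt$ give such an interval masses which differ by $o(\sqrt\tau)$. On its support, $\kappa$ changes by a factor $1+o(1)$ over this length. Summing over intervals,

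$$\sup_t|s-\kappa*f(s)|\to0\qquad(\tau\to\infty), \tag{A1}$$

uniformly in $D$, the initial phases and the solution. The convolution is taken over $[0,t]$.

Set $D=d\tau$ and $w(t)=(\kappa*f(s))(\tau t)-s_*$. Then $w=-s_*$ on $[0,d]$, and $|w|,|F|\le f(0)$. Given $\epsilon>0$, for large $\tau$ we have

$$|w'(t)+w(t)-F(w(t-d))|\le\epsilon\qquad(t\ge d). \tag{A2}$$

Primes denote right derivatives, which exist everywhere because $s$ is right-continuous.

**Constants.** Choose $M>0$ with $G(1-e^{-M})>1$, and choose $\delta'\in(\delta/G,\delta)$. Choose $c>0$ with $cM\le\delta-\delta'$ and $c<(G-1)\delta$. Then take $H$ large and $\epsilon$ small, so that $\epsilon_1=\epsilon+2f(0)e^{-H}$ satisfies

$$\epsilon_1\le(G-1)\delta-c,\qquad\epsilon_1\le G\delta'-\delta,\qquad2\epsilon_1\le c\,[G(1-e^{-M})-1].$$

Put $d=H+2\delta/c$.

**Each steep crossing produces another.** We construct times $t_n\ge d$, with $t_{n+1}\ge t_n+d$, such that $v=(-1)^nw$ has the following property.

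> $(P_n)$: $v\le-\delta$ on $[t_n-H,t_n]$, $v(t_n)=-\delta$, and $v'\ge c$ at every point of $[t_n,t_n+d]$ where $|v|\le\delta$.

While $w(t-d)\le-\delta$, inequality (A2) gives $w'\ge-w+G\delta-\epsilon$. So $w$ reaches $-\delta$ at a first time $t_0>d$, and $(P_0)$ holds.

Assume $(P_n)$. The function $v$ satisfies (A2) with $F$ replaced by $\tilde F(v)=(-1)^nF((-1)^nv)$. This function is also nonincreasing, vanishes at zero, and has slope at most $-G$ on $[-\delta,\delta]$.

By $(P_n)$, $v$ rises to $\delta$ within time $2\delta/c$ and stays at or above $\delta$ until $t_n+d$. Let $t_{n+1}$ be the first time at or after $t_n+d$ at which $v=\delta$. It is finite, since otherwise $v'\le-(1+G)\delta+\epsilon<0$ at all late times. By the choice of $d$, we have $v\ge\delta$ on $[t_{n+1}-H,t_{n+1}]$.

It remains to show that $v'(t)\le-c$ when $t\in[t_{n+1},t_{n+1}+d]$ and $|v(t)|\le\delta$. Put $b=v(t-d)$. Since $t-d\in[t_n,t_{n+1}]$, we have $b\ge-\delta$.

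If $b\ge\delta$, then $v'(t)\le\delta-G\delta+\epsilon\le-c$.

If $b<\delta$, then $t-d$ lies in the rising part of the previous crossing. Thus $v(t-d-u)\le\max(b-cu,-\delta)$ for $0\le u\le H$. Variation of constants on $[t-H,t]$ gives

$$v(t)\ge\int_0^\infty e^{-u}\tilde F\big(\max(b-cu,-\delta)\big)\,du-\epsilon_1 . \tag{A3}$$

In particular $\tilde F(b)\le\delta+\epsilon_1\le G\delta'$, so $b\ge-\delta'$. Hence

$$\max(b-cu,-\delta)\le b-c\min(u,M),$$

and the right side lies in $[-\delta,\delta]$. Now (A3) yields

$$v(t)\ge\tilde F(b)+Gc(1-e^{-M})-\epsilon_1 .$$

By (A2), $v'(t)\le-Gc(1-e^{-M})+2\epsilon_1\le-c$. This proves $(P_{n+1})$.

Thus $w$ takes both values $\pm\delta$ at arbitrarily late times. Taking $\tau$ large enough that the error in (A1) is below $\delta/2$ shows that $s$ oscillates. ∎
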